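\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}{\operatorname{av}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{A critical degree for oscillations in evolutionary games with slow edge-based feedback on expander networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simulations and pair approximations suggest that sparse networks suppress oscillations and bistability in evolutionary games in which each edge has its own environment. We analyze the stochastic process itself, at any fixed intensity of selection. We assume that edges switch with small probabilities, of order $\theta$, and that the network has comparable degrees, small nontrivial eigenvalues, and a mean degree $k$ at least of order $1/\theta$. The degree need not grow with the population size, and our results hold for times exponentially long in that size. Near the onset of oscillations, we prove that the dynamics close on three variables: the fraction of cooperators, the fraction of rich edges, and the variance of environmental richness across individuals. For mutually invading strategies, we then obtain an explicit threshold $\eta_0\theta+\Gamma/k$ for the frequency dependence of the game, which is sharp as $\theta\to0$. Below the threshold, small perturbations of the coexistence state decay. Above it, they grow into sustained oscillations. The network enters only through its mean degree. The coefficient $\Gamma$ can have either sign, so sparseness suppresses oscillations in some games and creates them in others. For nearly balanced games with weakly strategy-dependent switching, we also give conditions under which lowering the degree turns bistability into stable coexistence.
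\end{abstract}

\textbf{keywords}: evolutionary game theory, feedback-evolving games, expander networks, oscillations, bistability, metastability

\section{Introduction}

Whether cooperators persist in a population depends on the game that is played and on who plays it with whom \cite{Hofbauer98,Szabo07}. The game may itself be a product of past behavior, because individuals build up or use up the resources that determine their payoffs. In this paper, we ask when such feedback holds the fraction of cooperators at a steady level and when it drives cycles, and how the answer depends on the number of edges in the network.

For a well-mixed population with one shared environment, Weitz et al.\ showed that a single inequality between the payoffs separates convergence to coexistence from an oscillating tragedy of the commons \cite{Weitz16}. If the environment also relaxes on its own, then the speed of the feedback matters, and limit cycles occur \cite{Tilman20}. Spatial and network versions of these models show that local interactions can change the outcome \cite{Lin19,Stella22,Wang25}. Su et al.\ attached a game to each edge and derived conditions for cooperation under weak selection \cite{Su19}.

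Analytical work on such network models mostly rests on weak selection or on an uncontrolled moment closure. For example, the replicator equation on graphs uses both \cite{Ohtsuki06}. The rigorous theory of voter model perturbations needs no closure, but it applies to games under weak selection \cite{Cox13}. Rigorous mean-field approximations for node-based processes allow strong selection and bound the error in terms of the degrees and the expansion of the network \cite{Keliger21,Keliger24}. To locate a degree-driven transition, however, one needs the term of order $1/k$ exactly, and one needs it over many periods of the oscillation.

Betz, Fu, and Masuda recently introduced a model in which each edge is rich or depleted, cooperation enriches edges, and rich edges favor defection \cite{Betz26}; see Ref.~\cite{Betz24} for a two-community precursor. Using a pair approximation and simulations under strong selection, they found that sparse networks can suppress oscillations and replace bistability by stable coexistence. Here, we prove that both effects occur in their stochastic model, and we locate the transitions. We allow any fixed selection intensity. We assume small switching probabilities and a good expander with comparable degrees, whose mean degree is at least of the order of the inverse feedback rate. Theorem~\ref{thm:closure} shows that the variable missing from the mean-field description is the variance of the environment across individuals. For mutually invading strategies, Theorem~\ref{thm:main} gives the asymptotically exact boundary between local stability and sustained oscillations. It also shows that sparseness is destabilizing for some games. Theorem~\ref{thm:bi} treats the loss of bistability for nearly balanced games with weakly strategy-dependent switching.

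\section{Model}\label{sec:model}

We use the model of Ref.~\cite{Betz26} in continuous time. Consider a simple undirected network with $N$ nodes, degrees $k_i$, and mean degree $k$. Node $i$ cooperates ($s_i=1$) or defects ($s_i=0$). Edge $ij$ is rich ($m_{ij}=1$) or depleted ($m_{ij}=0$). The game on an edge in state $m$ is $A_m=\begin{pmatrix}R_m&S_m\\T_m&P_m\end{pmatrix}$, where
\begin{equation}\label{eq:payoffs}
R_0>T_0,\quad S_0>P_0,\quad R_1<T_1,\quad S_1<P_1 .
\end{equation}
The payoff $F_i$ of node $i$ is the average over its edges.

At rate $2$, node $i$ picks a uniformly random neighbor $j$ and copies its strategy with probability $1/(1+e^{-\beta(F_j-F_i)})$. At rate $\mu=2\omega/(1-\omega)$, node $i$ refreshes all its edges independently. Thus, a fraction $\omega$ of the events are environmental updates. A refreshed edge with $l$ defecting endpoints switches from depleted to rich with probability $\theta p_l/(2\mu)$, and from rich to depleted with probability $\theta q_l/(2\mu)$, where
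\begin{equation}\label{eq:rates}
p_0>p_1>p_2>0,\qquad 0<q_0<q_1<q_2 .
\end{equation}
Each edge therefore switches at rate $\theta p_l$ or $\theta q_l$. We call $\theta$ the feedback rate.

Let $Q_{ij}=1/k_i$ if $i$ and $j$ are adjacent, and $Q_{ij}=0$ otherwise. Let $\pi_i=k_i/(Nk)$. For functions on the nodes, we write $\br{f}=\sum_i\pi_if_i$, $\br{f,f'}=\br{ff'}$, and $\|f\|^2=\br{f^2}$. The average over directed edges is $\av[f_{ij}]=\sum_{i,j}\pi_iQ_{ij}f_{ij}$. The matrix $Q$ is self-adjoint. We denote by $\lambda$ its norm on functions with mean zero, so that
\begin{equation}\label{eq:mixing}
\|Qf-\br{f}\|\le\lambda\|f\| .
\end{equation}

Throughout the paper, we let $\theta\to0$ under the following assumptions.
\begin{itemize}
\item[(A1)] The parameters $\beta>0$ and $\omega\in(0,1)$ are fixed. The payoffs and the rates $p_l,q_l$ may depend on $\theta$, and they converge. The limiting payoffs satisfy Eq.~\eqref{eq:payoffs}, and the limiting rates are positive.
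\item[(A2)] We are given $K\ge1$, $\nu\in[0,\infty)$, and positive numbers $\lambda_\theta\to0$. The networks admitted at feedback rate $\theta$ are those with
\[
k/K\le k_i\le Kk\ \text{ for all }i,\qquad \lambda\le\lambda_\theta,\qquad \left|\frac1{k\theta}-\nu\right|\le\lambda_\theta .
\]
\item[(A3)] All strategies and edge states are initially independent. A node cooperates with a fixed probability $x_0\in(0,1)$. An edge is rich with probability $n_0$, which may depend on $\theta$.
\end{itemize}
The parameter $\nu$ measures sparseness. Large complete graphs have $\nu=0$. Large random $k$-regular graphs satisfy $\lambda\le3/\sqrt k$ with probability tending to one \cite{Friedman08}, so they provide examples for every $\nu>0$, with $k$ independent of $N$.

We say that a statement holds \emph{metastably} if, for each sufficiently small $\theta$, there is $c_\theta>0$ with the following property. On every admitted network with $N$ sufficiently large, the statement holds up to time $e^{c_\theta N}$ with probability at least $1-e^{-c_\theta N}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$. These bounds, and the positive constants $c$ and $C$, are uniform in time, in $N$, and in the network.

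\section{Closure by the environmental variance}\label{sec:closure}

\subsection{Dynamics}

Let $x=\br{s}$ be the degree-weighted fraction of cooperators, $\bar x$ the unweighted fraction, and $n=\av[m_{ij}]$ the fraction of rich edges. We define
\[
w_i=\sum_jQ_{ij}m_{ij}-n,\qquad U=\|w\|^2/\theta .
\]
Thus, $\theta U$ is the variance across individuals of the fraction of rich edges.

We extend functions of two strategies bilinearly to $[0,1]^2$. For example, $A_m(1,0)=S_m$, and $p$ is the symmetric function with $p(1,1)=p_0$, $p(1,0)=p_1$, and $p(0,0)=p_2$. We write $\partial_1f(y)=f(1,y)-f(0,y)$, $\partial_2f(y)=f(y,1)-f(y,0)$, and $\partial_{12}f=\partial_1f(1)-\partial_1f(0)$. We set
\[
D=A_1-A_0,\qquad A_n=A_0+nD,\qquad r=p+q,\qquad h_n=(1-n)p-nq .
\]
With $b=\beta/2$ and $\zeta=1/(4\mu)=(1-\omega)/(8\omega)$, we use the following functions of $(x,n)$:
\begin{align*}
v&=x(1-x), & \Delta&=\partial_1A_n(x), & d&=-\partial_1D(x),\\
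h&=h_n(x,x), & \alpha&=\partial_1h_n(x), & J&=(1-n)p(x,x)+nq(x,x).
\end{align*}
We also abbreviate $r(x,x)$ to $r$. Here, $\Delta$ is the mean-field advantage of cooperation, and $d$ is the amount by which a rich environment lowers it. Equations~\eqref{eq:payoffs} and \eqref{eq:rates} give $d\ge c$ and $\alpha\ge0$, which is what makes the feedback negative. Finally, we define
\begin{gather}
\Xi_1=D(1-x,x)+v\,\partial_{12}D,\qquad \Xi_2=D(1-x,1)-D(1-x,0),\notag\\
G=\Xi_1\,(\alpha-bdU)+v\,\Xi_2\left[\tfrac12\partial_{12}h_n+b\nu n(1-n)\,\partial_{12}D\right],\label{eq:G}\\
\Sigma=(2+\zeta)v\alpha^2+\zeta h^2+\nu J,\qquad \Lambda=r+bv\alpha d .\label{eq:Sigma}
\end{gather}
A dot on a stochastic quantity denotes the almost-everywhere derivative of a Lipschitz function of time that stays within $\theta^4$ of that quantity.

\begin{theorem}\label{thm:closure}
Under (A1)--(A3), the following holds metastably. We have $U=O(1)$, $\bar x=x+O(\sqrt\theta)$, and
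\begin{equation}\label{eq:crude}
\dot x=2v\tanh(b\Delta)+O(\theta),\qquad \dot n=\theta h+O(\theta^2).
\end{equation}
For $t\le\theta^{-1/4}$, we have $U=\nu n_0(1-n_0)+o(1)$. At all later times at which $\max_{y\in[0,1]}|\Delta(y,n)|\le\theta^{1/4}$, we have
\begin{equation}\label{eq:fine}
\dot x=2v\tanh(b\Delta)+\theta\beta vG+o(\theta),\qquad \dot U=\theta(\Sigma-2\Lambda U)+o(\theta).
\end{equation}
\end{theorem}

The remainder of this section proves Theorem~\ref{thm:closure}.

\subsection{Reduction to differential inequalities}\label{sec:reduction}

Let $W_{ij}=Q_{ij}(m_{ij}-n)$. This matrix is self-adjoint, and $w=W\mathbf 1$. We set
\[
u=s-x,\qquad X=Qu,\qquad Y=Wu .
\]
The entries of $u$, $X$, $Y$, and $w$ lie in $[-1,1]$. We have $\br{X}=\br{w}=0$ and $\br{Y}=\br{u,w}$. The letters $Z$ and $Z'$ stand for elements of $\{X,Y,w\}$. We write the generator as $L=L_s+L_e$, the sum of its strategy and environmental parts.

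Apart from one family treated separately in Step~2, we use finitely many observables. These are $\bar x$ and averages of smooth functions of $(u_i,X_i,Y_i,w_i,x,n)$. Each observable $f$ changes by $O(1/N)$ in one event, and events occur at rate $O(N)$. Let $\varepsilon=\exp(-\theta^{-2})$. By the exponential martingale inequality (see, e.g., Ref.~\cite{Darling08}) and a union bound, the martingale $f(t)-f(0)-\int_0^tLf$ metastably varies by at most $\varepsilon$ in each unit time interval. Replacing this martingale by its linear interpolation between integer times gives a Lipschitz function within $\varepsilon$ of $f$, and
\begin{equation}\label{eq:fluid}
\dot f=Lf+O(\varepsilon).
\end{equation}
We may therefore integrate inequalities for $Lf$ as ordinary differential inequalities. One event changes $x$ and $n$ by $O(1/N)$. Their changes thus contribute to $Lf$ through the ordinary chain rule, up to an error $O(1/N)$. We omit such errors below.

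The bounded differences inequality gives the initial values, up to errors $O(\varepsilon)$ and with probability exponentially close to one. Initially, $\|w\|^2=n_0(1-n_0)/k$, $\|Z\|^2=O(\theta)$, and $\br{Z^4}=O(\theta^2)$. The quantities $\bar x-x$, $\br{uZ}$, $\br{uZZ'}$, and $\br{ZZ'}$ with $Z\ne Z'$ initially vanish.

\subsection{Contribution of a strategy update}

Bilinearity gives the exact decomposition $F_i=A_n(0,x)+\Delta s_i+g_i$, where
\begin{equation}\label{eq:g}
g_i=\partial_2A_n(s_i)X_i+D(s_i,x)w_i+\partial_2D(s_i)Y_i .
\end{equation}
Therefore,
\begin{equation}\label{eq:Ls}
Ls_i=\sum_jQ_{ij}(s_j-s_i)\left\{1+\tanh\left[b\Delta(s_j-s_i)+b(g_j-g_i)\right]\right\}.
\end{equation}
Let $\tau=\tanh(b\Delta)$, $b'=b(1-\tau^2)$, and $a=1-\tau(1-2x)$. Because the payoffs are bounded, we have $a\ge c$. With $y=g_j-g_i$, the factor multiplying $Q_{ij}$ in Eq.~\eqref{eq:Ls} equals
\[
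(u_j-u_i)+\tau(u_j-u_i)^2+b'(u_j-u_i)y+O(|\Delta|y^2+|y|^3).
\]
Using $\sum_jQ_{ij}(u_j-u_i)^2=2v+(1-2x)u_i+(1-2s_i)X_i$, we obtain
\begin{gather}
Lx=2\tau(v-\br{u,X})+2b'\br{g,u-X}+O\!\left(|\Delta|\,\|g\|^2+\br{|g|^3}\right),\label{eq:Lx}\\
L_su=-au+\rho,\qquad L_sX=-aX+Q\rho,\qquad L_sY=-aY+W\rho,\qquad L_sw=0.\label{eq:Lu}
\end{gather}
Here, $\br{\rho}=0$ and, up to a term that is the same for all nodes,
\begin{equation}\label{eq:rho}
\rho=[1+\tau(1-2s)]X+b'\left[ug+Q(ug)-uQg-gX\right]+O\!\left(g^2+Q(g^2)\right).
\end{equation}
In particular, $\|\rho\|\le C(\|X\|+\|Y\|+\|w\|)$.

Let $c_j\le2$ be the rate at which node $j$ changes its strategy, and let $\mathbf c=(c_j)$. Apart from its effect through $x$, a change at $i$ alters $u_i$ but not $X_i$ or $Y_i$. A change at a neighbor $j$ alters $X_i$ by $\pm Q_{ij}$ and $Y_i$ by $\pm W_{ij}$. Since $(m-n)^2=n(1-n)+(1-2n)(m-n)$ for $m\in\{0,1\}$, the covariation rates of $(X_i,X_i)$, $(X_i,Y_i)$, and $(Y_i,Y_i)$ are
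\begin{equation}\label{eq:cov}
\frac{(Q\mathbf c)_i}{k_i},\qquad \frac{(W\mathbf c)_i}{k_i},\qquad \frac{n(1-n)(Q\mathbf c)_i+(1-2n)(W\mathbf c)_i}{k_i},
\end{equation}
respectively. All three are $O(\theta)$ by (A2).

\subsection{Contribution of an environmental update}

We have $Lm_{ij}=\theta h_{m_{ij}}(s_i,s_j)$ and $h_m=h_n-(m-n)r$. Bilinearity yields
\begin{align}
Ln&=\theta\left[h+\partial_{12}h_n\br{u,X}-2\partial_1r(x)\br{u,w}-\partial_{12}r\br{u,Y}\right],\label{eq:Ln}\\
Lw_i&=\theta\left[\alpha u_i+\partial_2h_n(s_i)X_i-r(s_i,x)w_i-\partial_2r(s_i)Y_i\right]+(\theta h-Ln).\label{eq:Lw}
\end{align}
Similarly, $L_eY_i=O(\theta)$. The number of edges that switch when node $i$ refreshes is dominated by a binomial variable with parameters $k_i$ and $C\theta$. Because $1/k_i=O(\theta)$, the environmental jumps of $w_i$ and $Y_i$ have second moments $O(\theta^2)$ and fourth moments $O(\theta^4)$ per unit time. Two edges at $i$ can switch together only when $i$ itself refreshes. Hence, the second moment per unit time for $w_i$ is
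\begin{equation}\label{eq:qv}
\frac{\theta}{k_i}\sum_jQ_{ij}\left|h_{m_{ij}}(s_i,s_j)\right|+\zeta\theta^2\Big[\sum_jQ_{ij}h_{m_{ij}}(s_i,s_j)\Big]^2+O(\theta^3).
\end{equation}

\subsection{Moment bounds}

We stop the process when $U>M$ or when the operator norm $\|W\|$ exceeds $\gamma$. We choose the constants $\gamma$ and $M$ below. The following estimates hold up to and including this stopping time.

\paragraph{Step 1: Second moments.}
Equations~\eqref{eq:mixing}, \eqref{eq:Lu}, and \eqref{eq:cov} give
\[
L(\|X\|^2+\|Y\|^2)\le-2a(\|X\|^2+\|Y\|^2)+C(\lambda+\gamma)(\|X\|^2+\|Y\|^2+\|w\|^2)+O(\theta).
\]
We fix $\gamma$ so small that $C(\lambda+\gamma)\le a$ for small $\theta$. Then $\|Z\|$, $\|g\|$, and $\|\rho\|$ are $O(\sqrt\theta)$. Next, we have
\begin{align}
L\br{u,X}&=-2a\br{u,X}+2\br{X,\rho},\notag\\
L\br{u,w}&=-a\br{u,w}+\br{w,\rho}+\br{u,Lw},\label{eq:pairs}\\
L\br{u,Y}&=-2a\br{u,Y}+2\br{Y,\rho}+\br{u,L_eY}.\notag
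\end{align}
Therefore, $\br{u,Z}=O(\theta)$, and hence $\br{Y}$ and $\br{g}$ are $O(\theta)$. Likewise, $L(\bar x-x)=-a(\bar x-x)+O(\|\rho\|)$ gives $\bar x-x=O(\sqrt\theta)$. Equation~\eqref{eq:crude} now follows from Eqs.~\eqref{eq:Lx} and \eqref{eq:Ln}.

We also need that $x$ moves slowly on average. The bounded observable $\int_0^x\Delta(y,n)\,dy$ has drift $2v\tau\Delta+O(\theta)\ge c(v\Delta)^2-C\theta$. Thus, the integral of $(v\Delta)^2$ over any time interval of length at most $1/\theta$ is $O(1)$. Let $\iota=v|\Delta|+\sqrt\theta$. Then $|Lx|\le C\iota$, and the Cauchy--Schwarz inequality gives, for each fixed $c>0$,
\begin{equation}\label{eq:iota}
\int_0^te^{-c\theta(t-t')}\,\theta\,\iota(t')\,dt'=O(\sqrt\theta).
\end{equation}

\paragraph{Step 2: The rich edges remain well mixed.}
We show that $\|W\|=o(1)$. For $f,f'\in\{-1,1\}^N$, we use the perturbed test function \cite{Kushner84}
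\[
\Theta=\br{f,Wf'}+\theta\av[f_if'_j\psi_{ij}],\qquad
\psi_{ij}=\frac1a\left[\partial_1h_{m_{ij}}(x)(u_i+u_j)+\tfrac12\partial_{12}h_{m_{ij}}u_iu_j\right].
\]
By Eq.~\eqref{eq:Lu},
\[
L\psi_{ij}=h_{m_{ij}}(x,x)-h_{m_{ij}}(s_i,s_j)+O(|\rho_i|+|\rho_j|+\iota).
\]
Since $h_m(x,x)-h=-(m-n)r$, we obtain $L\Theta=-\theta r\Theta+O(\theta\iota)$.

There are $4^N$ pairs $(f,f')$, so we need a stronger martingale bound than the one in section~\ref{sec:reduction}. A strategy update changes $\Theta$ by $O(\theta/N)$. A refresh that switches $B$ edges changes it by $O(B/(Nk))$. Let $y$ be the jump of $\pm N\theta^{-1/2}\Theta$ in one event. For a strategy update, $\mathbb E[e^y-1-y]=O(\theta)$. For a refresh, the binomial bound on $B$ gives
\[
\mathbb E[e^y-1-y]\le\mathbb E[y^2e^{|y|}]=O\!\left(\frac{k\theta+k^2\theta^2}{k^2\theta}\right)=O(\theta).
\]
Hence, in a time interval of length $1/\theta$, the martingale part of $\Theta$ moves by more than $\theta^{1/4}$ with probability at most $2\exp(CN-\theta^{-1/4}N)$. By Hoeffding's inequality, $|\br{f,Wf'}|$ initially exceeds $\theta^{1/4}$ with probability at most $2\exp(-c\,\theta^{-1/2}N)$. Both bounds survive a union over all pairs and $e^N$ intervals. Interpolating the martingale over these intervals and using Eq.~\eqref{eq:iota}, we obtain $|\br{f,Wf'}|\le C\theta^{1/4}$. By bilinearity, this bound extends to $f,f'\in[-1,1]^N$.

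Now let $\|f\|=\|f'\|=1$, and split each vector according to whether its entries exceed $\theta^{-1/12}$ in absolute value. The large part $\hat f$ of $f$ satisfies
\[
\|W\hat f\|\le\|Q|\hat f|\|\le\br{|\hat f|}+\lambda\le\theta^{1/12}+\lambda,
\]
and the same holds for $f'$. The two small parts contribute at most $C\theta^{1/4-1/6}$ to $\br{f,Wf'}$. Thus, $\|W\|\le C\theta^{1/12}+2\lambda=o(1)$.

\paragraph{Step 3: Fourth moments.}
We show that $\br{Z^4}=o(\theta)$. We have $|\br{X^3,Q\rho}|\le\lambda\|X\|\|\rho\|=o(\theta)$, and likewise $\br{Y^3,W\rho}=o(\theta)$. Hence, $L\br{Z^4}=-4a\br{Z^4}+o(\theta)$ for $Z\in\{X,Y\}$, which settles these two cases.

For $w$, we must exclude that a few nodes sustain very atypical environments. Here we cannot linearize the Fermi function, and we use the sign of the feedback. Let $\ell=|X|+|Y|+Q|g|$. H\"older's inequality and $\br{w^4}\le\|w\|^2=O(\theta)$ give $\br{|w|^3(|X|+|Y|)}=o(\theta)$. Equation~\eqref{eq:mixing} gives $\br{|w|^3,Q|g|}\le(\|w\|^2+\lambda\|w\|)\|g\|=o(\theta)$. Thus, $\br{|w|^3\ell}=o(\theta)$, and Eq.~\eqref{eq:Lw} yields
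\begin{equation}\label{eq:w4}
L\br{w^4}\le4\theta\alpha\br{w^3u}-c\theta\br{w^4}+o(\theta^2).
\end{equation}
Let $\tau_i^0=\tanh[b\Delta-bD(0,x)w_i]$ and $\tau_i^1=\tanh[b\Delta+bD(1,x)w_i]$. Up to errors $O(\ell_i)$, a defector at $i$ changes strategy at rate $x(1+\tau_i^0)$, and a cooperator does so at rate $(1-x)(1-\tau_i^1)$. Therefore,
\[
Lu_i=v(\tau_i^0+\tau_i^1)-a_iu_i+O(\ell_i+\iota),\qquad a_i=x(1+\tau_i^0)+(1-x)(1-\tau_i^1)\ge c .
\]
Because $D(1,x)<D(0,x)$, we have $w_i(\tau_i^0+\tau_i^1)\le0$ when $\Delta$ is replaced by zero. It follows that $w_i^3v(\tau_i^0+\tau_i^1)\le C\iota|w_i|^3$. The observable $\Omega=\alpha\sum_i\pi_iw_i^3u_i/a_i$ is $O(\theta)$, and since $\alpha\ge0$, it satisfies
\[
L\Omega\le-\alpha\br{w^3u}+o(\theta)+O(\theta\iota).
\]
Combining this inequality with Eq.~\eqref{eq:w4}, we obtain
\[
L(\br{w^4}+4\theta\Omega)\le-c\theta(\br{w^4}+4\theta\Omega)+o(\theta^2)+O(\theta^2\iota).
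\]
Equation~\eqref{eq:iota} gives $\br{w^4}=o(\theta)$. Consequently, $\|ZZ'\|=o(\sqrt\theta)$ and $\br{|g|^3}=o(\theta)$.

\paragraph{Step 4: Mixed moments.}
The rates found in Step~3 give $\br{\mathbf c}=2v+O(\sqrt\theta)$. Thus, $\|Q\mathbf c-2v\|=o(1)$ and $\|W\mathbf c\|=o(1)$. We also have
\begin{equation}\label{eq:meandeg}
\sum_i\frac{\pi_i}{k_i}=\frac1k=\theta\nu+o(\theta),\qquad \sum_i\frac{\pi_iu_i}{k_i}=\frac{\bar x-x}{k}=o(\theta).
\end{equation}
Equation~\eqref{eq:meandeg} is the reason why only the mean degree appears in our results.

We apply Eqs.~\eqref{eq:Lu} and \eqref{eq:cov} to $\br{ZZ'}$ and $\br{uZZ'}$. The terms containing $Q\rho$ or $W\rho$ are $o(\theta)$. So is $\br{\rho ZZ'}$ by Step~3, and so are all contributions of $L_e$. By Eq.~\eqref{eq:meandeg}, the covariation terms are $o(\theta)$ except in
\begin{equation}\label{eq:XY}
\begin{aligned}
L\|X\|^2&=-2a\|X\|^2+2\theta\nu v+o(\theta),\\
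L\|Y\|^2&=-2a\|Y\|^2+2\theta\nu vn(1-n)+o(\theta).
\end{aligned}
\end{equation}
All these moments other than $\|w\|^2$ relax at rate at least $a$. Therefore,
\begin{equation}\label{eq:mixed}
\br{uZZ'}=o(\theta)\ \text{ for all }Z,Z',\qquad \br{ZZ'}=o(\theta)\ \text{ for }Z\ne Z'.
\end{equation}

\subsection{Final equations}

By Eq.~\eqref{eq:mixing} and Steps~1 and 3, Eq.~\eqref{eq:rho} reduces to $\rho=[1+\tau(1-2s)]X+b'ug$, up to a constant of size $O(\sqrt\theta)$ and a vector of norm $o(\sqrt\theta)$. For an affine function $f$, we have
\begin{equation}\label{eq:affine}
u_if(s_i)=v[f(1)-f(0)]+f(1-x)u_i .
\end{equation}
Using Eqs.~\eqref{eq:g}, \eqref{eq:mixed}, and \eqref{eq:affine}, we obtain, up to errors $o(\theta)$,
\begin{equation}\label{eq:sources}
\begin{gathered}
\br{X,\rho}=[1+\tau(1-2x)+b'v\,\partial_{12}A_n]\,\|X\|^2,\qquad \br{w,\rho}=-b'vd\|w\|^2,\\
\br{Y,\rho}=b'v\,\partial_{12}D\,\|Y\|^2,\qquad \br{u,Lw}=\theta v\alpha,\qquad \br{u,L_eY}=\theta v^2\partial_{12}h_n .
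\end{gathered}
\end{equation}
For the last identity, note that $\br{u,L_eY}=\theta\av[u_iu_j(h_{m_{ij}}(s_i,s_j)-h)]+O(\theta^2)$. Step~2 allows us to replace $m_{ij}$ by $n$, and the edge average then factorizes by Eq.~\eqref{eq:mixing}. Equations~\eqref{eq:Lw}, \eqref{eq:qv}, \eqref{eq:meandeg}, and \eqref{eq:mixed} give
\begin{equation}\label{eq:Lw2}
L\|w\|^2=2\theta\left[\alpha\br{u,w}-r\|w\|^2\right]+\theta^2\left[\nu J+\zeta(h^2+v\alpha^2)\right]+o(\theta^2).
\end{equation}

We can now remove the stopping time. Because $d>0$, Eqs.~\eqref{eq:pairs} and \eqref{eq:sources} imply $\br{u,w}\le C\theta$ for small $\theta$, with $C$ independent of $M$. Equation~\eqref{eq:Lw2} then gives $LU\le\theta(C-cU)$, again with constants independent of $M$. If we choose $M>\max(\nu,C/c)+1$, then $U$ stays below $M$. By Step~2, $\|W\|$ stays below $\gamma$. Thus, the process is metastably never stopped. Equation~\eqref{eq:Lw2} also shows that $\dot U=O(\theta)$, which gives the value of $U$ for $t\le\theta^{-1/4}$.

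Finally, suppose that $t\ge\theta^{-1/4}$ and $\max_y|\Delta(y,n)|\le\theta^{1/4}$ at time $t$. During the preceding time interval of length $\theta^{-1/8}$, we have $\max_y|\Delta(y,n)|=O(\theta^{1/4})$, and $x$, $n$, and $U$ change by $o(1)$. In particular, $\tau$ and $\partial_{12}A_n=\Delta(1,n)-\Delta(0,n)$ are $o(1)$. Equations~\eqref{eq:pairs} and \eqref{eq:XY} then form a stable triangular linear system whose coefficients are constant up to $o(1)$. Hence, at time $t$ and up to errors $o(\theta)$,
\begin{gather*}
\br{u,X}=\|X\|^2=\theta\nu v,\qquad \br{u,w}=\theta v(\alpha-bdU),\\
\br{u,Y}=\theta v^2\left[\tfrac12\partial_{12}h_n+b\nu n(1-n)\partial_{12}D\right].
\end{gather*}
By Eqs.~\eqref{eq:g}, \eqref{eq:mixed}, and \eqref{eq:affine},
\[
\br{g,u-X}=\partial_2A_n(1-x)\br{u,X}-\partial_2A_n(x)\|X\|^2+\Xi_1\br{u,w}+\Xi_2\br{u,Y}+o(\theta).
\]
The first two terms cancel up to $o(\theta)$, so $\br{g,u-X}=\theta vG+o(\theta)$. Substitution in Eqs.~\eqref{eq:Lx} and \eqref{eq:Lw2} gives Eq.~\eqref{eq:fine} and completes the proof of Theorem~\ref{thm:closure}.

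\section{Stability and oscillations}\label{sec:osc}

\subsection{Critical degree}

Let $n_D=p_2/(p_2+q_2)$ and $n_C=p_0/(p_0+q_0)$ be the environments that defectors and cooperators produce on their own. In this section, we assume that the limiting rates satisfy the strict inequalities in Eq.~\eqref{eq:rates}. We also assume that, for the limiting parameters, each strategy invades the other:
\begin{equation}\label{eq:invade}
\Delta(0,n_D)>0>\Delta(1,n_C).
\end{equation}
Then the equations $\Delta=h=0$ have a solution in $(0,1)^2$. Let $(x_\theta,n_\theta)$ be solutions that converge to a point $(x^*,n^*)$, which is interior by Eq.~\eqref{eq:invade}. The frequency dependence of the average game at this equilibrium is
\[
\eta=(1-n_\theta)(R_0-S_0-T_0+P_0)+n_\theta(R_1-S_1-T_1+P_1).
\]
Evaluating all quantities at $(x^*,n^*)$ with the limiting parameters, we define
\begin{equation}\label{eq:etac}
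U^*=\frac{\Sigma}{2\Lambda}=\frac{(2+\zeta)v\alpha^2+2\nu rn(1-n)}{2(r+bv\alpha d)},\qquad
\eta_c=\frac{r}{\beta v}-d\,\frac{\partial}{\partial x}\!\left(\frac Gd\right),
\end{equation}
where the derivative is taken at fixed $n=n^*$ and $U=U^*$. The threshold is affine in the sparseness: $\eta_c=\eta_0+\Gamma\nu$, where $\eta_0$ does not depend on $\nu$ and
\begin{equation}\label{eq:Gamma}
\Gamma=bd\,n(1-n)\left[\frac r\Lambda\frac{\partial\Xi_1}{\partial x}-\partial_{12}D\,\frac{\partial}{\partial x}\!\left(\frac{v\,\Xi_2}{d}\right)\right].
\end{equation}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and the conditions above. Let $n_0=n_\theta$, and suppose that $\eta/\theta\to\hat\eta\in[-\infty,\infty]$. There is $\delta_0>0$, independent of $x_0$, with the following properties.
\begin{itemize}
\item[(a)] Let $\hat\eta<\eta_0+\Gamma\nu$ and $|x_0-x^*|<\delta_0$. For every $\delta>0$, there is $C$ such that metastably $|x-x^*|<\delta$ for all $t\ge C/\theta$.
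\item[(b)] Let $\hat\eta>\eta_0+\Gamma\nu$ and $x_0\ne x^*$. Metastably, $x$ varies by at least $\delta_0$ in every time interval of length $\theta^{-2}$. If $\hat\eta$ is finite, then there is also $C$ such that, metastably, after time $C/\theta$, $x$ falls below $x^*-\delta_0$ and rises above $x^*+\delta_0$ in every time interval of length $C/\sqrt\theta$.
\item[(c)] Suppose that $\hat\eta$ is finite, $\omega\le3/19$, and, for the limiting parameters, $\partial_{12}D=0$, $T_1-S_1\ge T_0-S_0$, $p_1=(p_0+p_2)/2$, and $p_l+q_l$ does not depend on $l$. Then (a) holds for every $x_0\in(0,1)$.
\end{itemize}
\end{theorem}

A fixed pair of games with $\eta\neq0$ has $\hat\eta=\pm\infty$. The sign of $\eta$ then decides the outcome, and one recovers the payoff inequality of Ref.~\cite{Weitz16}. The transition itself lies at $\eta=\eta_0\theta+\Gamma/k+o(\theta)$. Equivalently, it lies at the critical mean degree
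\begin{equation}\label{eq:kc}
k_c=\frac{\Gamma}{\eta-\eta_0\theta},
\end{equation}
provided that $\theta k_c$ has a finite positive limit. If $\Gamma>0$, then coexistence is stable on sparser networks and gives way to oscillations on denser ones. If $\Gamma<0$, then the roles are reversed.

If the two games have the same value of $R-S-T+P$, that is, if $\partial_{12}D=0$, then Eq.~\eqref{eq:Gamma} becomes
\begin{equation}\label{eq:simple}
\Gamma=\frac{bd\,n(1-n)}{1+bv\alpha d/r}\left[(T_1-S_1)-(T_0-S_0)\right].
\end{equation}
In this case, sparseness stabilizes coexistence exactly when a defector's lead over the cooperator it exploits is larger on a rich edge than on a depleted edge.

For example, take $(p_0,p_1,p_2)=(0.8,0.4,0.3)$ and $(q_0,q_1,q_2)=(0.3,0.5,0.7)$. The games
\[
A_0=\begin{pmatrix}4+\eta&1\\3&0\end{pmatrix},\qquad A_1=\begin{pmatrix}2+\eta&0\\4&2\end{pmatrix}
\]
satisfy Eq.~\eqref{eq:invade} for $0\le\eta\le1$ and have $\Gamma>0$. For $\eta=1$, they are the games used in Ref.~\cite{Betz26}, and part (b) applies. In contrast, the games
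\[
A_0=\begin{pmatrix}6+\eta&1\\5&0\end{pmatrix},\qquad A_1=\begin{pmatrix}8+\eta&6\\9&7\end{pmatrix}
\]
satisfy Eq.~\eqref{eq:invade} for small $\eta$ and have $\Gamma<0$. For any finite $\hat\eta<\eta_0$, coexistence is then stable on the complete graph, whereas sufficiently sparse random regular graphs oscillate.

To prove Theorem~\ref{thm:main}, we work with the Lipschitz functions provided by Theorem~\ref{thm:closure}. We set
\[
\xi=x-x_\theta,\qquad z=\frac{n-n_\theta}{\sqrt\theta},\qquad H(x)=h_{n_\theta}(x,x),\qquad E=\int_{x_\theta}^x\frac{H(y)}{\beta v(y)d(y)}\,dy+\frac{z^2}2 .
\]
Then $\Delta=\eta\xi-\sqrt\theta\,d(x)z$ and $h=H-\sqrt\theta\,rz$. We have $H(x_\theta)=0$ and $H'\ge c$. Therefore, $E$ has compact sublevel sets in $(0,1)\times\mathbb R$, and it is comparable to $\xi^2+z^2$ when $\xi$ is small.

\subsection{Dynamics near the threshold}

Let $\hat\eta$ be finite. The energy $E$ changes by $o(1)$ before time $\theta^{-1/4}$. Afterwards, as long as $E$ is bounded, Eq.~\eqref{eq:fine} applies and gives
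\begin{gather*}
\dot x=-\sqrt\theta\,\beta vd\,z+O(\theta),\qquad \dot z=\sqrt\theta H+O(\theta),\\
\dot E=\theta\left(HV-rz^2\right)+o(\theta),\qquad V(x,U)=\frac{\hat\eta(x-x^*)+G}{d}.
\end{gather*}
In the remainder of this subsection, coefficients are evaluated at $n=n^*$ with the limiting parameters. The system $x'=-\beta vd\,z$, $z'=H$ conserves $E$, and each positive level set is a periodic orbit. We denote by $[\,\cdot\,]_E$ the time average over this orbit.

Fix $0<E_-<E_+$. If $E\in[E_-,E_+]$, then Gr\"onwall's inequality shows that $(x,z)$ follows this orbit for one period with error $o(1)$. This takes a time $t_E$ of order $\theta^{-1/2}$, during which $E$ and $U$ change by $O(\sqrt\theta)$. Their increments are therefore $\theta t_E(\mathcal F+o(1))$ and $\theta t_E(\mathcal U+o(1))$, where
\begin{equation}\label{eq:averaged}
\mathcal F=[HV-rz^2]_E,\qquad \mathcal U=[\Sigma]_E-2[\Lambda]_EU .
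\end{equation}
Rates of change below refer to these increments over successive periods.

We first bound $E$ from above. When $E$ is large and $|z|$ is bounded, $x$ is close to $0$ or $1$, so $|z'|\ge c$. The orbit thus spends a bounded time in any bounded range of $z$. Its period tends to infinity with $E$ because $z'$ is bounded. Hence, $[z^2]_E\to\infty$. Since $HV$ is bounded for $U\le M$, we have $\mathcal F\le-1$ for large $E$. Therefore, $E$ never reaches a sufficiently large $E_+$.

Next, let $E\to0$. Because $z'=H$, we have $[H]_E=0$, so we may replace $V$ by $V-V(x^*,U)$ in $\mathcal F$. The harmonic approximation gives $[z^2]_E\sim E$ and $[(x-x^*)^2]_E\sim E\beta vd/H'$, with coefficients evaluated at $x^*$. Thus, uniformly in $0\le U\le M$,
\[
\mathcal F/E\to\sigma(U):=\left(\beta vd\,\partial_xV-r\right)\big|_{x=x^*},\qquad \mathcal U\to-2\Lambda^*(U-U^*),
\]
where $\Lambda^*=\Lambda(x^*,n^*)$. The function $\sigma$ is affine, and $\sigma(U^*)=\beta v(x^*)(\hat\eta-\eta_c)$. The initial variance need not equal $U^*$, so $E$ need not be monotone. We therefore use
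\[
\Psi=\log E+\frac{\sigma(U)-\sigma(U^*)}{2\Lambda^*}.
\]
There is a constant $C_1$ with $|\Psi-\log E|\le C_1$. The averaged rate of change of $\Psi$, divided by $\theta$, tends to $\sigma(U^*)$ as $E\to0$. Hence, there is $E_1>0$ with the following property. For any fixed $E_->0$ and small $\theta$, whenever $E_-\le E\le E_1$, the function $\Psi$ changes at a rate between $\theta\sigma(U^*)/2$ and $2\theta\sigma(U^*)$.

Suppose that $\hat\eta<\eta_c$, and that $E(0)$ and $E_-$ are smaller than $E_1e^{-2C_1-1}$. Then $\Psi$ decreases whenever $E_-\le E\le E_1$, and $\Psi\le\log E_-+C_1$ whenever $E\le E_-$. Thus, $E$ never reaches $E_1$, and $E\le E_-e^{2C_1+1}$ after a time $O(1/\theta)$. Because $E_-$ is arbitrarily small, part (a) follows.

Suppose that $\hat\eta>\eta_c$. Since $x_0\neq x^*$, we can fix $E_-<e^{-2C_1-1}\min(E(0),E_1)$. Then $\Psi$ increases whenever $E_-\le E\le E_1$, and $\Psi\ge\log E_1-C_1$ whenever $E\ge E_1$. Thus, $E$ never reaches $E_-$, and $E_1e^{-2C_1-1}\le E\le E_+$ after a time $O(1/\theta)$. From then on, $(x,z)$ keeps following periodic orbits whose energies lie in this range. This proves part (b).

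In the setting of part (c), $\alpha$, $d$, and $r$ are constant, $H=2\alpha(x-x^*)$, and $J$ and $V$ are affine in $x$. Let $\mathcal A=[(x-x^*)^2]_E$. Since $[x]_E=x^*$, we have $[v]_E=v(x^*)-\mathcal A$, and
\[
\mathcal U=-2\Lambda^*(U-U^*)+\mathcal A\left[(3\zeta-2)\alpha^2+2b\alpha dU\right]\ge-2\Lambda^*(U-U^*),
\]
because $\omega\le3/19$ means $3\zeta\ge2$. When $E<E_-$, Eq.~\eqref{eq:fine} gives the same lower bound up to an error that vanishes with $E_-$. Hence, $U$ exceeds any given number below $U^*$ after a time $O(1/\theta)$. The payoff condition makes $\sigma$ nonincreasing, so $\sigma(U)\le-c$ from then on. Averaging the derivatives of $(x-x^*)z$ and $z^3$ over an orbit gives $2\alpha\mathcal A=\beta d[vz^2]_E$ and $[(x-x^*)z^2]_E=0$. Concavity of $v$ then gives $2\alpha\mathcal A\le\beta d\,v(x^*)[z^2]_E$. Therefore,
\[
\mathcal F=2\alpha\mathcal A\,\partial_xV-r[z^2]_E\le\max\{\sigma(U),-r\}\,[z^2]_E<0 .
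\]
Thus, $E$ decreases throughout $[E_-,E_+]$, which proves part (c).

\subsection{Dynamics away from the threshold}

Let $\hat\eta=\pm\infty$, so that $\theta=o(|\eta|)$. Consider the box $|\xi|\le\delta_1$, $|n-n_\theta|\le\delta_1$, where $\delta_1$ is a small constant. In this box, Eq.~\eqref{eq:crude} and Young's inequality give
\begin{align}
\dot E&=\frac{\eta\xi H}{d}-\theta rz^2+O\!\left(|\xi||\Delta|^3+\theta|\xi|+\theta^{3/2}|z|\right)\notag\\
&=\frac{\eta\xi H}{d}-\theta rz^2+O(\delta_1^2)\left(|\eta|\xi^2+\theta z^2\right)+o(\theta).\label{eq:Edot}
\end{align}
If $\hat\eta=-\infty$, then $\dot E\le-c\theta E+o(\theta)$. A trajectory with small initial energy thus remains in the box, and part (a) follows.

Let $\hat\eta=+\infty$. The trajectory may now come so close to $x=0$ or $x=1$ that the error in Eq.~\eqref{eq:crude} dominates the drift. We use the following lemma, which we prove in Appendix~\ref{app:escape}.

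\begin{lemma}\label{lem:escape}
Assume (A1)--(A3) and Eq.~\eqref{eq:invade}. There are $\delta_2>0$, independent of $x_0$, and $C$ such that, metastably, neither $x$ nor $1-x$ stays below $\delta_2$ throughout a time interval of length $C/\theta$.
\end{lemma}

Suppose that $x$ stays within $\delta_0$ of a value $y$ for a time $\theta^{-2}$, where $\delta_0<\delta_2/2$. By Lemma~\ref{lem:escape}, $\delta_2/2\le y\le1-\delta_2/2$. During the second half of this interval, Eq.~\eqref{eq:crude} gives $n=\bar n+O(\delta_0)$, where $\bar n=p(y,y)/r(y,y)$. It also forces $\Delta(y,\bar n)=O(\delta_0)$, because otherwise $x$ would move in one direction at a speed bounded away from zero. Let $\mathcal E$ be the set on which $\Delta=h=0$ for the limiting parameters. By compactness, if $\delta_0$ is small enough, then $(x,n)$ spends the entire second half of the interval in any prescribed neighborhood of $\mathcal E$. It remains to find a neighborhood, independent of $x_0$, for which this is impossible.

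First, suppose that $\eta\to0$. Then $\mathcal E=\{(x^*,n^*)\}$, and we use the box above. In the box,
\[
\frac{d}{dt}\left(-\sqrt\theta\,\xi z\right)\ge c\theta z^2-C\sqrt\theta\,\eta|\xi z|-C\theta\xi^2-o(\theta)\ge\frac c2\theta z^2-o(\eta)\xi^2-o(\theta).
\]
Let $\tilde E=E-C_2\sqrt\theta\,\xi z=(1+o(1))E$, where $C_2$ is a large constant. With Eq.~\eqref{eq:Edot}, we obtain $d\tilde E/dt\ge c\theta\tilde E-o(\theta)$. Every visit to the box begins at its boundary or at the initial condition, and hence with $\tilde E$ bounded away from zero. Since $\tilde E=O(1/\theta)$ in the box, each visit lasts for a time $O(\theta^{-1}\log\theta^{-1})$, which is less than $\theta^{-2}/2$.

Second, suppose that $\eta$ has a positive limit. For the limiting parameters, $\Delta=d(x)[\phi(x)-n]$, where $\phi(x)=\Delta(x,0)/d(x)$. This is a ratio of affine functions with $\phi'(x^*)>0$, so $\phi'>0$ on $[0,1]$. Equation~\eqref{eq:invade} says that $\phi(0)>n_D$ and $\phi(1)<n_C$. Hence, for a small $\delta>0$, on the curve $n=\phi(x)$ we have $h<0$ for $x\le\delta$ and $h>0$ for $x\ge1-\delta$. The set
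\[
\Pi=\{(x,n):\ \phi(\delta)\le n\le\phi(1-\delta),\ |\phi(x)-n|\le\delta'\}
\]
is therefore a neighborhood of $\mathcal E$. For small $\delta'$, Eq.~\eqref{eq:crude} shows that $\dot n$ points strictly out of $\Pi$ near its two horizontal sides. It also shows that, in and near $\Pi$, $|\phi(x)-n|$ increases at a speed bounded away from zero wherever it is itself bounded away from zero. Thus, the trajectory cannot enter $\Pi$. If it starts in $\Pi$, then it leaves in a time $O(1)$ because $\phi(x_0)\ne n^*$. This completes the proof of Theorem~\ref{thm:main}.

\section{Bistability}\label{sec:bi}

The same closure describes the loss of bistability. We fix $D$ with $\partial_{12}D=0$, so that $d$ is constant. For constants $n^*\in(0,1)$, $\kappa>0$, $\gamma_0$, and $\gamma_1$, we assume
\begin{equation}\label{eq:weak}
\begin{gathered}
\Delta(x,n^*)=\theta(\gamma_0+\gamma_1x),\qquad n_0=n^*+\theta\kappa x_0,\\
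p_l=n^*+\theta\kappa(1-l/2),\qquad q_l=1-p_l .
\end{gathered}
\end{equation}
Selection on each edge is still strong, but the two games nearly balance on average. We define
\begin{align*}
I_0&=\gamma_0-\nu\,bd\,n^*(1-n^*)(S_1-S_0),\\
I_1&=\gamma_0+\gamma_1-d\kappa-\nu\,bd\,n^*(1-n^*)(T_1-T_0).
\end{align*}
We say that the population \emph{settles at} $y$ if, for every $\delta>0$, there is $C$ such that metastably $|x-y|<\delta$ for all $t\ge C/\theta$.

\begin{theorem}\label{thm:bi}
Assume (A1)--(A3) and Eq.~\eqref{eq:weak}, with $D$ fixed and $\partial_{12}D=0$.
\begin{itemize}
\item[(a)] If $I_0<0<I_1$, then the population settles at $0$ when $x_0$ is close enough to $0$, and at $1$ when $x_0$ is close enough to $1$.
\item[(b)] If $I_0>0>I_1$ and $I_0-I_1>d\kappa$, then the population settles at $x^\circ=I_0/(I_0-I_1)$ for every $x_0\in(0,1)$.
\end{itemize}
\end{theorem}

\begin{proof}
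Let $z=(n-n^*)/\theta$. Because $r\equiv1$ and $\partial_{12}h_n=0$, Eq.~\eqref{eq:Ln} gives $Lz=\theta(\kappa x-z)$ exactly. By Eq.~\eqref{eq:fluid}, $z$ stays bounded, so Eq.~\eqref{eq:fine} applies after time $\theta^{-1/4}$. Before that time, $x$ and $z$ change by $o(1)$. Since $\alpha$ and $h$ are $O(\theta)$, we have $\Sigma=2\nu n^*(1-n^*)+o(1)$ and $\Lambda=1+o(1)$. Hence, $U=\nu n^*(1-n^*)+o(1)$ at all times. We also have $\Xi_1=(1-x)(S_1-S_0)+x(T_1-T_0)$. In the time variable $\theta t$, we obtain
\[
x'=\beta v\left[I_0+(I_1-I_0+d\kappa)x-dz\right]+o(1),\qquad z'=\kappa x-z+o(1).
\]
Without the errors, the equilibrium $(0,0)$ has eigenvalues $\beta I_0$ and $-1$, and the equilibrium $(1,\kappa)$ has eigenvalues $-\beta I_1$ and $-1$. In case (a), each has a strict local quadratic Lyapunov function. In case (b), the function
\[
-x^\circ\log x-(1-x^\circ)\log(1-x)+\frac{\beta d}{2\kappa}(z-\kappa x^\circ)^2
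\]
has compact sublevel sets, and its derivative is
\[
\beta(I_1-I_0+d\kappa)(x-x^\circ)^2-\frac{\beta d}{\kappa}(z-\kappa x^\circ)^2 .
\]
In both cases, the errors do not affect the strict decrease on compact sets that avoid the equilibrium. The claims follow.
\end{proof}

If $S_1<S_0$ and $T_1>T_0$, as for the games in Ref.~\cite{Betz26}, then the conditions in (b) hold for all sufficiently large $\nu$. If also $\gamma_0<0<\gamma_0+\gamma_1-d\kappa$, then the same model is bistable on the complete graph and has stable coexistence on sufficiently sparse random regular graphs.

\section{Discussion}

We located the transition between stable coexistence and sustained oscillations for an evolutionary game with slow edge-based feedback on expander networks. The result concerns the stochastic process and holds at any fixed selection intensity. The network enters through a sampling effect. An individual with $k$ edges has an environment that deviates from the average by order $k^{-1/2}$, and the deviation outlasts many strategy updates. Individuals with poorer surroundings cooperate more often. The resulting covariance between strategy and environment changes the frequency dependence of selection at order $1/k$. Its contribution to the drift of $x$ is $-\theta\beta^2vd\,\Xi_1U/2$, so an expansion to first order in $\beta$ misses it.

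The idea that such a covariance can maintain coexistence is not new. It is related to the spatial coexistence mechanisms described by Chesson \cite{Chesson00}, and it appears in voter models with fixed individual preferences \cite{Masuda10,Borile13}. In those settings, the heterogeneity is imposed. Here, the dynamics generate it, and Eq.~\eqref{eq:Sigma} identifies its sources as the finite number of edges, the individual's own past behavior, and the simultaneous updating of its edges. The feedback also erodes it, through the term $bv\alpha d$ in $\Lambda$.

These observations indicate what the usual closures leave out. Formally, giving all nodes of one strategy the same environment amounts to $U=0$. Treating the edges at a node as conditionally independent amounts to $U=\nu n(1-n)$. The true equilibrium value $U^*$ in Eq.~\eqref{eq:etac} generally differs from both, and it is positive even on the complete graph.

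Our results have several limitations. They are asymptotic in $\theta$ and require $k\theta$ to be bounded away from zero, so they do not cover the degrees and switching probabilities simulated in Ref.~\cite{Betz26}. Lattices and strongly modular networks violate (A2). Stability in Theorem~\ref{thm:main}(a) is local, except in the setting of part (c). Finally, we proved that oscillations persist, but not that they are exactly periodic. Extending the closure to networks whose slow spatial modes can oscillate out of phase is a natural next problem.

\appendix

\section{Escape from the boundary}\label{app:escape}

We prove Lemma~\ref{lem:escape} for $x$. The proof for $1-x$ is the same with the strategies exchanged. Let $2\Delta_0>0$ be the limit of $\Delta(0,n_D)$, and let $\tau_0=\tanh(b\Delta_0)$. We divide time into rounds of length $\gamma/\theta$, where $\gamma$ now denotes a new small constant.

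Consider a maximal time interval in which $x<\delta_2$. It begins with $x\ge\min(x_0,\delta_2)/2$. If $\delta_2$ is small, then Eq.~\eqref{eq:crude} shows that $\Delta(0,n)\ge\Delta_0$ after a time $O(1/\theta)$ and for the rest of the interval. Because $Lx\ge-2x$, the next round begins with $x\ge e^{-C_3/\theta}$ for a constant $C_3$. It suffices to prove the following claim.

\medskip
\emph{Suppose that a round begins with $x=x_1\in[e^{-C_3/\theta},\delta_2)$, $n=n_1$, $\Delta(0,n_1)\ge\Delta_0$, and $U\le M$. Except with probability exponentially small in $N$, either $x$ reaches $\delta_2$ during the round, or the round ends with $x\ge x_1e^{\tau_0\gamma/(2\theta)}$.}
\medskip

Indeed, by a union bound, the claim holds metastably for all rounds, and $x$ then reaches $\delta_2$ within a bounded number of rounds. The difficulty is that the few cooperators might all occupy nodes with atypical environments. We construct a large set of typical nodes, show that the cooperators reach it, and show that they multiply there.

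\paragraph{Typical nodes.}
We generate each edge update from a uniform random variable, and we mark the edge if this variable is below the largest switching probability. Only marked edges can switch. Except with exponentially small probability, at most a fraction $C\gamma$ of the edges are marked during the round. We condition on the refresh times and these uniform variables, which are independent of the strategy clocks.

Call node $i$ bad if $|w_i|>\sqrt\gamma$ at the start of the round, or if more than a fraction $\sqrt\gamma$ of its edges are marked. By Markov's inequality, the bad nodes have $\pi$-measure at most $C_4\sqrt\gamma$ for small $\theta$. We enlarge this set one node at a time, by adding any node that has more than a fraction $\gamma^{1/4}$ of its neighbors in the current set. If the set $\mathcal B$ ever reached measure $2C_4\sqrt\gamma$, then at that step Eq.~\eqref{eq:mixing} would give
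\[
\tfrac12\gamma^{1/4}\pi(\mathcal B)\le\br{\mathbf 1_{\mathcal B},Q\mathbf 1_{\mathcal B}}\le[\pi(\mathcal B)+\lambda]\,\pi(\mathcal B).
\]
This is impossible for small $\gamma$ and $\lambda$. Hence, the complement $\mathcal C$ of the final set has $\pi(\mathcal C)\ge1/2$. Each node in $\mathcal C$ has at most a fraction $\gamma^{1/4}$ of its neighbors outside $\mathcal C$. Its fraction of rich edges stays within $2\sqrt\gamma$ of $n_1$ throughout the round. Under the conditioning, $\mathcal C$ is deterministic, so Eq.~\eqref{eq:fluid} applies to the linear functions of $s$ used below.

\paragraph{Arrival.}
Let $y_j=\br{Q^j\mathbf 1_{\mathcal C},s}$. The imitation probabilities are bounded below, so $Ls_i\ge c(Qs)_i-3s_i$ for a constant $c\le1$. Thus, $Ly_j\ge cy_{j+1}-3y_j$. Let $l=\lceil C_3/(\theta\log\lambda_\theta^{-1})\rceil=o(1/\theta)$. Then $\lambda^l\le x_1$. If $\delta_2\le1/16$, then the round begins with
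\[
y_l\ge x_1/2-\lambda^l\sqrt{x_1}\ge x_1/4 .
\]
Integrating the inequalities for $y_0,\ldots,y_l$ over a time $l$, we obtain
\[
y_0\ge e^{-3l}\frac{(cl)^l}{l!}\frac{x_1}4-O(\varepsilon)\ge x_1e^{-o(1/\theta)} .
\]

\paragraph{Growth.}
Let $\tilde s=s\mathbf 1_{\mathcal C}$, so that $y_0=\br{\tilde s}$. For $i\in\mathcal C$, we have $F_i=A_{n_1}(s_i,0)+O(\gamma^{1/4}+(Q\tilde s)_i)$. Edges that leave $\mathcal C$ decrease $y_0$ at rate at most $2\gamma^{1/4}y_0$. Therefore,
\begin{align*}
Ly_0&\ge2\av\!\left[\tilde s_i\mathbf 1_{\mathcal C}(j)(1-s_j)\tanh(bF_i-bF_j)\right]-2\gamma^{1/4}y_0\\
&\ge2\tau_0y_0-C\left(\gamma^{1/4}y_0+\br{\tilde s,Q\tilde s}+\|Q\tilde s\|^2\right).
\end{align*}
By Eq.~\eqref{eq:mixing}, each of the last two terms in parentheses is at most $(y_0+\lambda)y_0$. If $\gamma$ and $\delta_2$ are small, then $Ly_0\ge\tau_0y_0$ as long as $x<\delta_2$. These choices of $\gamma$ and $\delta_2$ do not depend on $C_3$ or $x_0$. The errors in Eq.~\eqref{eq:fluid} are negligible because $\varepsilon=\exp(-\theta^{-2})$. Unless $x$ has reached $\delta_2$, the round therefore ends with
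\[
x\ge y_0\ge x_1\exp\left[\tau_0\gamma/\theta-o(1/\theta)\right].
\]
This proves the claim and Lemma~\ref{lem:escape}.

\end{document}
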